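\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Bin}{Bin}

\title{\textbf{Three steps of RoleWalk identify random graphs\\ down to the optimal density, and two identify almost all graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RoleWalk (Chenebaux, 2026) describes a node by the distribution of a short lazy walk, with the identities of the visited nodes erased.
It is known to separate regular graphs with different triangle counts and, with two or three steps and no curvature, to confuse some nodes that the Weisfeiler--Leman test (1-WL) separates.
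We strengthen both statements.
With its default three steps, RoleWalk separates the random graph $G(n,p)$ from \emph{every} non-isomorphic graph, with high probability, whenever $C\log^2n/(\log\log n)^3\le np\le(1-\varepsilon)n$.
The lower limit is optimal up to the constant $C$: it is also the threshold for reconstruction from the complete balls of radius three.
For constant $p$ two steps suffice and one does not, and the sum over the nodes of a single two-step coordinate identifies almost every graph.
In the worst case, RoleWalk with unboundedly many steps recovers two rounds of 1-WL but not three, even with curvature and on connected planar graphs.
All statements are for exact arithmetic.
\end{abstract}

\section{Introduction}

Suppose that every node of a network reports the probabilities of the possible endpoints of a three-step walk, but does not say which endpoint has which probability.
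The reports name no node and no edge.
They are the main content of the structural embedding RoleWalk \citep{rolewalk}, and we ask how much of the network they retain.

The expressiveness result of \citep[Proposition~3]{rolewalk} gives a first answer: on regular graphs the embedding counts triangles; with two or three steps and no curvature it is incomparable with 1-WL; and it cannot separate distance-regular graphs with the same intersection array.
Three questions remain.
\emph{Typical graphs:} is an ordinary graph separated from all others?
\emph{Length:} how many steps does this take? The classical identification results for walk counts use lengths up to $n-1$.
\emph{Worst case:} do longer walks, or curvature, remove the disadvantage against 1-WL?

Our answers to the first two come from arithmetic.
A transition probability is a sum of fractions whose denominators are built from degrees.
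In a random graph these denominators lie in a short interval, and many of them have a prime factor that no other has.
A single probability therefore records many separate counts, and can serve as a name for the pair of nodes that it joins.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{Identification at the optimal density} (Theorem~\ref{thm:three}). Three coordinates of the three-step embedding identify $G(n,p)$ down to mean degree of order $\log^2n/(\log\log n)^3$. No embedding of radius three can improve this order.
\item \textbf{Identification at the optimal length} (Theorem~\ref{thm:two}). The unordered list of all two-step probabilities, not even grouped by node, identifies almost every graph.
\item \textbf{The exact comparison with rounds of 1-WL} (Theorem~\ref{thm:wl}). Long walks always recover two rounds. Two planar graphs that three rounds separate have the same embeddings for every walk length, with or without curvature.
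\end{itemize}

\section{Related work}

\paragraph{Walks and almost all graphs.}
Colour refinement identifies almost all graphs \citep{bes}.
So does the walk matrix, which lists for each node the number of walks of each length below $n$ \citep{liu,orourke}.
Arvind, Fuhlbr\"uck, K\"obler and Verbitsky \citep{arvind} deduce the same for F\"urer's weak spectral invariant. That invariant is a close adjacency-matrix analogue of RoleWalk: it gives each node the multiset of its sequences of walk counts to all nodes, again for all lengths below $n$.
Verbitsky and Zhukovskii \citep{vz} show that three lengths suffice to give distinct labels to the nodes of $G(n,1/2)$. They also note that the walk matrix truncated at length $o(\sqrt{n/\log n})$ fails to identify the graph.

\paragraph{Shotgun assembly.}
Mossel and Ross \citep{mossel} ask when a graph is determined by the multiset of its rooted balls of radius $r$.
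For $r=3$, Johnston, Kronenberg, Roberts and Scott \citep{jkrs} locate the threshold at $np$ of order $\log^2n/(\log\log n)^3$.
We use their impossibility results.
We also borrow two ideas from this literature: joining nodes through edge signatures visible from both ends \citep{gaudio}, and obtaining uniqueness from the numbers of neighbours of each degree \citep{mossel,jkrs}.

\paragraph{Structural encodings and expressiveness.}
Bao et al.\ \citep{bao} give nodes that 1-WL separates and whose simple-walk return probabilities agree at all lengths.
Separations between 1-WL and invariants based on adjacency walk counts are built from strongly regular graphs in \citep{vz,arvind}.
Transcendence has been used to make one-dimensional sums injective in graph neural networks \citep{khalife,bravo}, and Lemma~\ref{lem:freq} is an instance of that device.

\paragraph{Positioning.}
Compared with \citep{rolewalk}, we pass from separating particular pairs to separating a typical graph from all graphs. We also pass from counterexamples between nodes at two lengths to a counterexample between graphs at all lengths.
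Compared with \citep{liu,arvind}, we use transition probabilities in place of counts, and the length falls from $n-1$ to two.
Compared with \citep{jkrs}, we reach a threshold of the same order when each ball is replaced by a degree, a return probability and an unordered list of probabilities.
Classical tools are credited where they are used.

\section{Setting}

\paragraph{Lazy walk.}
Graphs are finite, simple, undirected and unweighted, and logarithms are natural.
Let $N[x]$ be the closed neighbourhood of $x$ and $k_x=|N[x]|$, the degree plus one.
With $A$ the adjacency matrix, put
\[
M=I+A,\qquad D=\operatorname{diag}(k_x),\qquad H=D^{-1}M .
\]
The matrices $DH^w$ are symmetric.

\paragraph{Embedding.}
Following \citep{rolewalk}, define
\[
\phi^w_u(\theta)=\sum_{j\in V}\big(e^{i\theta(H^w)_{uj}}-1\big),\qquad
s^w_u(r)=\sum_{j:\,d(u,j)=r}(H^w)_{uj}.
\]
Up to fixed scale factors, the embedding $X^L_u$ lists these numbers for $1\le w\le L$, $0\le r\le w$ and $\theta$ in a finite grid $\Theta$.
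We write $X^L(G)$ for the multiset of the $X^L_u$.
The default length is $L=3$, and the default grid contains $1$.
Our positive results assume only that $1\in\Theta$. The negative ones hold for every grid.

\paragraph{Optional curvature.}
For an edge $xy$ lying in $c_{xy}$ triangles, let $\kappa(x,y)=(c_{xy}+2)/\max(k_x,k_y)$, and let $\kappa_x$ be the average over the edges at $x$ (zero if there are none).
The curvature variant appends, for each $w$, the mean and standard deviation of $\kappa_j$ when $j$ is drawn from row $u$ of $H^w$.

\paragraph{Identification.}
An invariant \emph{identifies} $G$ if every graph on which it takes the same value is isomorphic to $G$. No assumption is made on the second graph, not even on its size.
The 1-WL test starts from a constant colouring, so one round gives the degree of a node and two rounds give the multiset of its neighbours' degrees. As a graph invariant, it returns the multiset of colours.

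\section{Properties}

Walks are not pruned and arithmetic is exact.
``With high probability'' (w.h.p.) means with probability tending to $1$ as $n\to\infty$.
Proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Three steps, optimal density]\label{thm:three}
Let $G\sim G(n,p)$ with $p=p(n)$, and let $\tau_n=\log^2n/(\log\log n)^3$.

\textbf{(a)} For every $\varepsilon>0$ there is $C$ such that, if $C\tau_n\le np\le(1-\varepsilon)n$, then w.h.p.\ $X^3$ identifies $G$. The three coordinates $s^1_u(0)$, $s^3_u(0)$ and $\operatorname{Im}\phi^3_u(1)$ suffice.

\textbf{(b)} There is $c>0$ such that, if $1\le np\le c\tau_n$, then w.h.p.\ $X^3$ without curvature does not identify $G$. If $1\le np\le n^{1/4}$, then w.h.p.\ $X^2$ without curvature does not identify $G$.
\end{theorem}

Part (a) is the new statement. Part (b) follows from \citep{jkrs} and applies to every embedding of the same radius.
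So the lower limit on $np$ is optimal up to a constant, and three is the least number of steps that covers the range in (a).

On dense graphs much less information is needed. Consider the sum of one coordinate over all nodes,
\[
\Phi(G)=\sum_u\operatorname{Im}\phi^2_u(1)=\sum_{u,j}\sin\big((H^2)_{uj}\big).
\]

\begin{theorem}[Two steps, one number]\label{thm:two}
Fix $p\in(0,1)$ and let $G\sim G(n,p)$.

\textbf{(a)} W.h.p.\ the pair $(|E|,\Phi)$ identifies $G$, and hence so does $X^2$. If $p=1/2$, then w.h.p.\ $\Phi$ alone identifies $G$.

\textbf{(b)} W.h.p.\ neither $X^1$ without curvature nor two rounds of 1-WL identifies $G$.
\end{theorem}

The sine only encodes the multiset of entries of $H^2$. The substance of (a) is that this multiset determines the graph, although it does not say to which row or column an entry belongs.
At length two, RoleWalk and 1-WL are incomparable in the worst case \citep{rolewalk}. By Theorem~\ref{thm:two}, the first identifies almost every graph and the second almost none.

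\begin{theorem}[Exactly two rounds of 1-WL]\label{thm:wl}
\textbf{(a)} If two rounds of 1-WL separate two nodes, in the same graph or in different graphs, then so does $X^L$ for some $L$.

\textbf{(b)} There are connected, planar, triangle-free graphs $G,G'$ on $82$ nodes that three rounds of 1-WL separate, and a bijection $u\mapsto u'$ between their nodes such that $X^L_u=X^L_{u'}$ for all $u$, all $L$ and all $\Theta$, with or without curvature.
\end{theorem}

The incomparability with 1-WL thus holds for every $L\ge2$, for whole graphs, and with curvature.
Part (b) also shows that Theorem~\ref{thm:three}(a) cannot be obtained by a general simulation of colour refinement.

\section{Limitations}

\begin{itemize}
\item \textbf{Precision.} A number that identifies almost all graphs must carry order $n^2$ bits. The positive results say nothing about floating-point or pruned embeddings.
\item \textbf{Ranges.} We do not determine the best constant in Theorem~\ref{thm:three}, nor the least density at which two steps suffice. Curvature enlarges the radius of the embedding, so Theorems~\ref{thm:three}(b) and~\ref{thm:two}(b) do not cover it.
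\item \textbf{Other graphs.} The identification proofs rely on fluctuating degrees. They do not apply to regular graphs, and we do not treat directed or weighted ones.
\end{itemize}

\section{Conclusion}

Erasing node identities from a short walk typically loses nothing about the graph.
Three steps identify random graphs down to the order of density at which the complete three-balls stop doing so, and two steps identify dense random graphs even after summing over the nodes.
In the worst case, neither length nor curvature takes the guarantee beyond two rounds of 1-WL.

\appendix
\section{Proofs}\label{app:proofs}

Throughout, $\lambda=np$, $q=1-p$, $n$ is large, and a \emph{pair} is a set of two distinct nodes.
We use the symmetric matrices $W=DH^2$ and $Z=DH^3$, whose entries are
\begin{equation}\label{eq:WZ}
W_{uj}=\sum_{x\in N[u]\cap N[j]}\frac1{k_x},\qquad
Z_{uj}=\sum_{y\in N[j]}\frac{W_{uy}}{k_y}=\sum_{x\in N[u]}\sum_{y\in N[j]}\frac{M_{xy}}{k_xk_y}.
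\end{equation}

\subsection{Tools}

\paragraph{Binomial laws.}
A binomial or Poisson law of variance $\sigma^2$ is unimodal, with largest atom $O(1/\sigma)$.
By the local limit theorem, a binomial variable with mean $\mu$ and variance $\sigma^2\to\infty$ takes the integer value $y$ with probability $(1+o(1))(2\pi\sigma^2)^{-1/2}e^{-(y-\mu)^2/2\sigma^2}$, uniformly for $|y-\mu|\le\sigma^{5/4}$.
For any unimodal integer variable $Y$ and any modulus $t$,
\begin{equation}\label{eq:mod}
\Pr(Y\equiv b \bmod t)\le 1/t+2\max_y\Pr(Y=y).
\end{equation}
Indeed, at most two members of the residue class are at distance less than $t$ from a mode. The probability of any other member is at most the average over the $t$ consecutive integers that start there and run towards the mode, and these blocks are disjoint.

\paragraph{Node variables.}
Call $(f_x)$ \emph{node variables} if each $f_x\in[0,1]$ depends only on the edge indicators of the pairs containing $x$.
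Each indicator affects at most two of them, so Finner's inequality \citep{finner} gives $\E\prod_xg(f_x)\le\prod_x(\E\, g(f_x)^2)^{1/2}$ for every $g\ge0$.
Hence the exponential-moment bounds for independent variables hold after taking a square root (see also \citep{glss}). For $f=\sum_xf_x$ with mean $\mu$,
\begin{equation}\label{eq:finner}
\Pr(f=0)\le e^{-\mu/2},\qquad \Pr(|f-\mu|\ge t)\le2e^{-t^2/n},\qquad \Pr(f\ge t)\le2^{-t/2}\ \text{ if }t\ge6\mu .
\end{equation}

\begin{lemma}[One frequency]\label{lem:freq}
A finite multiset $P$ of positive rationals is determined by $\sum_{a\in P}\sin a$.
\end{lemma}
\begin{proof}
Let $P$ and $P'$ have equal sums, and let $m$ be a common denominator of their elements. Then $z=e^{i/m}$ is a root of the integer Laurent polynomial
$\sum_{a\in P}(z^{ma}-z^{-ma})-\sum_{a\in P'}(z^{ma}-z^{-ma})$.
By Lindemann's theorem $e^{i/m}$ is transcendental. So all coefficients vanish, and $P=P'$.
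\end{proof}

The next lemma is a form of the classical Chebyshev--Sylvester argument (compare \citep{erdos}).

\begin{lemma}[Large prime factors]\label{lem:primes}
Let $N\to\infty$, let $\cI$ consist of $h$ consecutive integers in $[N,2N]$, and let $T=N^{1/2+o(1)}$ with $T=o(h\log N)$. For large $N$, at least $h/3$ members of $\cI$ have a prime factor greater than $T$.
\end{lemma}
\begin{proof}
The exponent of a prime $\ell$ in $\prod_{k\in\cI}k$ is at most $h/(\ell-1)+\log(2N)/\log\ell$.
By the estimates of Mertens and Chebyshev, the primes $\ell\le T$ therefore contribute at most
\[
h(\log T+O(1))+O(T/\log T)\log(2N)=(1/2+o(1))\,h\log N
\]
to the logarithm of the product. Each member with no larger prime factor accounts for at least $\log N$ of this, so there are at most $(1/2+o(1))h$ such members.
\end{proof}

We also need two variants of the asymmetry of random graphs \citep{er}.

\begin{lemma}[No symmetries]\label{lem:sym}
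Suppose that $npq/\log n\to\infty$. Then \textup{(i)} $\E|\Aut G|\to1$, and \textup{(ii)} w.h.p.\ the identity is the only permutation $\pi$ with $M_{u,\pi v}=M_{\pi u,v}$ for all $u,v$.
\end{lemma}
\begin{proof}
Let $\pi$ move $s>0$ nodes. For each moved $v$ and each $u\notin\{v,\pi v,\pi^{-1}v\}$, consider the equation $M_{uv}=M_{\pi u,\pi v}$ for (i), or $M_{u,\pi v}=M_{\pi u,v}$ for (ii).
Each equates the indicators of two different pairs, and each pair occurs in at most four equations.
So we can choose at least $s(n-3)/7$ equations that share no indicator. They hold independently, each with probability $1-2pq$.
The expected number of solutions $\pi\ne\mathrm{id}$ is thus at most $\sum_{s\ge1}\big(ne^{-2pq(n-3)/7}\big)^s=o(1)$.
\end{proof}

\begin{lemma}[Typical competitors suffice]\label{lem:transfer}
Suppose that $npq/\log n\to\infty$. Let $\Psi$ be a graph invariant that determines the number of nodes and, unless $p=1/2$, the number of edges. Let $\cT$ be a set of graphs on $\{1,\dots,n\}$ with $\Pr(G\in\cT)\to1$, any two of which are isomorphic if they have the same value of $\Psi$. Then w.h.p.\ $\Psi$ identifies $G$.
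\end{lemma}
\begin{proof}
We may close $\cT$ under isomorphism. For each isomorphism class $\mathcal C\subseteq\cT$ that is not identified, choose another class $\mathcal C'$ with the same value of $\Psi$.
By hypothesis $\mathcal C'$ consists of $n$-node graphs outside $\cT$, and the map $\mathcal C\mapsto\mathcal C'$ is injective.
All labelled graphs in $\mathcal C\cup\mathcal C'$ have the same probability, and $|\mathcal C|\le n!=|\mathcal C'|\,|\Aut G'|$ for $G'\in\mathcal C'$.
The total probability of these classes $\mathcal C$ is therefore at most
\[
\E\big[|\Aut G|\,\mathbf 1_{G\notin\cT}\big]\le\Pr(G\notin\cT)+\E|\Aut G|-1=o(1).\qedhere
\]
\end{proof}

\subsection{Three steps}

The main estimate says that a weighted sum of reciprocals of binomial variables has very small atoms, whatever the weights.

\begin{lemma}[Sums of reciprocals]\label{lem:recip}
For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large $\lambda$.
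Let $K_1,\dots,K_m$ be independent, with $m\ge\eta\lambda$. Suppose that each $K_i$ is a fixed integer in $[1,2\lambda]$ plus a binomial variable of mean at most $\lambda$ and variance at least $\eta\lambda$.
Then, for all nonzero rationals $w_i$ and all $z$,
\[
\Pr\Big(\sum_{i}\frac{w_i}{K_i}=z\Big)\le\exp\big(-c\sqrt\lambda\,\log^{3/2}\lambda\big).
\]
\end{lemma}
\begin{proof}
Put $r=\lfloor\eta\lambda/2\rfloor$. Let $K$ be one of the $K_i$, with mean $\mu\in[\eta\lambda,3\lambda]$ and variance $\sigma^2\in[\eta\lambda,\lambda]$. We first bound the atoms of a sum of $r$ independent copies of $1/K$.

Let $\cI$ be the set of integers in $(\mu,\mu+\frac12\sigma\sqrt{\log\lambda}]$. Its size $h$ has order $\sqrt{\lambda\log\lambda}$.
By the local limit theorem, $\Pr(K=k)=\Omega(\lambda^{-5/8})$ for $k\in\cI$.
By Lemma~\ref{lem:primes} with $N=\mu$ and $T=h$, there is $\cK\subseteq\cI$ of size at least $h/3$ such that each $k\in\cK$ has a prime factor $\ell_k>h$. This prime divides no other member of $\cI$.

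Replace the number of copies by a Poisson variable of mean $r$. That variable equals $r$ with probability at least $1/(e\sqrt r)$, so the replacement costs at most a factor $e\sqrt r$.
The numbers $Y_k$ of copies with $K=k$ are now independent Poisson variables, with means at least $\lambda^{1/4}$ for $k\in\cK$.
Condition on all $Y_k$ with $k\notin\cK$.
If $(y_k)$ and $(y'_k)$ give the same value of $\sum_{k\in\cK}y_k/k$, then $(y_k-y'_k)/k$ is a sum of fractions with denominators prime to $\ell_k$, so $\ell_k$ divides $y_k-y'_k$.
Prescribing the sum thus prescribes $Y_k$ modulo $\ell_k$ for every $k\in\cK$.
By \eqref{eq:mod}, each of these independent events has probability at most $1/h+O(\lambda^{-1/8})\le\lambda^{-1/9}$.
Hence the atoms of the sum of $r$ copies are at most
\[
\beta:=\exp\big(-c\sqrt\lambda\log^{3/2}\lambda\big),
\]
where $c=c(\eta)>0$ is chosen so that $e\sqrt r\,\lambda^{-h/27}\le\beta$.

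The general case follows by H\"older's inequality on the Fourier side, as in \citep{halasz}.
Condition on the $K_i$ with $i>2r$. Multiply $z$ and the weights by a common integer so that all $w_i/K_i$ are integer-valued, and put $\chi_i(t)=\E\exp(2\pi\mathrm i\,t\,w_i/K_i)$.
Every atom of $\sum_{i\le2r}w_i/K_i$ is at most
\[
\int_0^1\prod_{i\le2r}|\chi_i(t)|\,dt\le\prod_{i\le2r}\Big(\int_0^1|\chi_i(t)|^{2r}dt\Big)^{1/2r}.
\]
The $i$-th integral on the right is the probability that two independent sums of $r$ copies of $w_i/K_i$ are equal. The weight cancels from this event, so the integral is at most $\beta$.
\end{proof}

Call a pair \emph{relevant} if it is an edge or if $\lambda>\sqrt n/100$. In the second case every pair is relevant.

\begin{lemma}[No collisions]\label{lem:collide}
Under the hypothesis of Theorem~\ref{thm:three}(a), with $C$ large enough, w.h.p.\ $Z_{uj}\ne Z_{u'j'}$ for every relevant pair $\{u,j\}$ and every other pair $\{u',j'\}$.
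\end{lemma}
\begin{proof}
Fix two different pairs, named so that $j\notin\{u',j'\}$, and let $Q$ be their union. Expose all pairs that meet $Q$. This determines
\[
U=N[u]\cup N[u']\cup N[j']\cup\{j\},\qquad Y=N[j]\setminus U,\qquad R=V\setminus(U\cup Y).
\]
A node outside $Q$ falls in $Y$ with probability at least $\varepsilon^3p$, and in $R$ with probability at least $\varepsilon^4$, independently of the other nodes.
So, outside an event of probability $e^{-\Omega(\lambda)}$,
\[
|Y|\ge\varepsilon^3\lambda/2,\qquad |R|\ge\varepsilon^4n/2,\qquad |N[u]\setminus Q|\ge\lambda/2 .
\]

Next expose all remaining pairs except those between $Y$ and $R$.
Every node of $U$ now has a known neighbourhood. By \eqref{eq:WZ}, this fixes $Z_{u'j'}$ and all $W_{uy}$, and
\[
Z_{uj}=\text{constant}+\sum_{y\in Y}\frac{W_{uy}}{k_y}.
\]
The $k_y$ for $y\in Y$ are conditionally independent, with law $a_y+\Bin(|R|,p)$, where $a_y=|N[y]\setminus R|\ge1$ is known.
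Since $a_y\le k_y$ and $\lambda/\log n\to\infty$, all $a_y$ are at most $2\lambda$ outside an event of probability $e^{-\Omega(\lambda)}$.

It remains to count the nonzero weights.
If $uj$ is an edge, then $W_{uy}\ge1/k_j>0$ for every $y\in Y$.
If $\lambda>\sqrt n/100$, then in the second exposure each $y\in Y$ independently receives a neighbour in $N[u]\setminus Q$ with probability at least $1-e^{-p\lambda/2}\ge1-e^{-1/20000}$, and then $W_{uy}>0$.
So, outside an event of probability $e^{-\Omega(\lambda)}$, if $\{u,j\}$ is relevant then Lemma~\ref{lem:recip} applies to the nonzero terms, with $\eta$ depending only on $\varepsilon$.

For $\lambda\ge C\tau_n$ and $C\ge1$ we have $\log\lambda\ge\log\log n$, hence $\sqrt\lambda\log^{3/2}\lambda\ge\sqrt C\log n$.
The probability that $\{u,j\}$ is relevant and $Z_{uj}=Z_{u'j'}$ is thus at most $e^{-\Omega(\lambda)}+n^{-c\sqrt C}$. This is at most $n^{-5}$ for large $C$, and there are fewer than $n^4$ choices of the two pairs.
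\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
(a) The multiset of triples gives $n$, and each triple gives $k_u=1/s^1_u(0)$, so it also gives $|E|$.
By Lemma~\ref{lem:transfer} it is enough to reconstruct $G$ from the triples on an event of probability $1-o(1)$.
The triple of $u$ gives $Z_{uu}=k_us^3_u(0)$ and, by Lemma~\ref{lem:freq}, the nonzero entries of row $u$ of $Z$. Removing one copy of $Z_{uu}$ and padding with zeros, we obtain the multiset $P_u$ of the $n-1$ numbers $Z_{uj}$ with $j\ne u$.
Assume the conclusion of Lemma~\ref{lem:collide}.

Suppose that $\lambda>\sqrt n/100$. Then, for $u\ne j$, the multisets $P_u$ and $P_j$ have exactly one value in common, namely $Z_{uj}$. Indexing the nodes by their triples, we recover $Z$ and $D$.
Now
\[
D^{-1/2}ZD^{-1/2}=\big(D^{-1/2}MD^{-1/2}\big)^3,
\]
and a real symmetric matrix has only one real symmetric cube root. This gives $M$.

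Suppose that $\lambda\le\sqrt n/100$. W.h.p.\ $k_x=(1+o(1))\lambda$ for all $x$, so $Z_{uj}=(1+o(1))\lambda^{-2}(M^3)_{uj}$ uniformly.
For $u\ne j$, expanding $(I+A)^3$ gives
\[
(M^3)_{uj}=A_{uj}(k_u+k_j)+3c_{uj}+t_{uj},
\]
where $c_{uj}$ and $t_{uj}$ count the paths from $u$ to $j$ with two and three edges.
The variable $c_{uj}$ is binomial with mean at most $10^{-4}$.
Given $N[u]$ and $N[j]$, of sizes at most $2\lambda$, the variable $t_{uj}$ is at most twice the number of edges among at most $4\lambda^2$ unexposed pairs. That number is binomial with mean at most $4\lambda^2p\le4\cdot10^{-4}\lambda$.
Each of these two binomial variables exceeds $\lambda/100$ with probability at most $2^{-\lambda/100}=o(n^{-2})$.
So w.h.p.\ $3c_{uj}+t_{uj}\le\lambda/20$ for all pairs, and then $Z_{uj}>1/\lambda$ exactly when $uj$ is an edge.
Different edges have different values. Hence $u$ and $j$ are adjacent if and only if $P_u$ and $P_j$ share a value greater than $1/\lambda$.

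(b) Without curvature, $X^L_u$ is a function of the rooted ball of radius $L$ at $u$ \citep[Proposition~1]{rolewalk}.
By \citep[Theorem~1.1(ii)]{jkrs}, there is $c>0$ such that w.h.p.\ the multiset of rooted $3$-balls does not identify $G$ when $p=\omega(n^{-7/6})$ and $np\le c\tau_n$.
By \citep[Theorem~1.4]{jkrs}, the same holds for $2$-balls when $p=\omega(n^{-5/4})$ and $p\le\frac13n^{-3/4}\log^{1/4}n$.
These ranges contain ours.
\end{proof}

\subsection{Two steps}

Two difficulties are new here: the entries are not grouped into rows, and square roots are not unique.
We handle the first by reading counts from each entry and comparing them, and the second by reducing $W$ modulo primes.

In this subsection $p$ is fixed and constants may depend on it.
Let $\cJ$ be the set of integers within $\sqrt{n\log n}$ of $\lambda$.
Let $\cK$ be the set of integers $k\in(\lambda,\lambda+\sqrt n]$ that have a prime factor $\ell_k>3\sqrt{n\log n}$.
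This prime divides $k$ exactly once and divides no other member of $\cJ$.
By Lemma~\ref{lem:primes}, $|\cK|=\Omega(\sqrt n)$. By the local limit theorem, each $k\in\cK$ has $\Pr(k_x=k)=\Theta(n^{-1/2})$, and conditioning on a bounded number of pairs changes this by a factor $1+o(1)$, uniformly.
In particular $\rho=\Pr(k_x\in\cK)$ is bounded away from zero.
For a pair $e=\{u,j\}$, put
\[
\nu_k(e)=\big|\{x\in N[u]\cap N[j]:k_x=k\}\big|,\qquad \nu(e)=(\nu_k(e))_{k\in\cK},\qquad S=\{x:k_x\in\cK\}.
\]

\begin{lemma}[Typical dense graphs]\label{lem:typical}
There are constants $B,\delta>0$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item[\textup{(P1)}] All $k_x$ lie in $\cJ$, and at least two nodes are outside $S$. The diagonal entries of $H^2$ are greater than $(1+p)/(2\lambda)$, and the other entries are smaller.
\item[\textup{(P2)}] For every integer $1\le t\le n$, at most $B(n/t+\sqrt n)$ nodes have $t\mid k_x$. In particular, each $k\in\cJ$ is the value of $k_x$ for at most $2B\sqrt n$ nodes.
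\item[\textup{(P3)}] $\nu_k(e)\ge1$ for every pair $e$ and every $k\in\cK$.
\item[\textup{(P4)}] Uniformly over pairs $e\ne f$, we have $\lVert\nu(e)-\nu(f)\rVert_2^2=2\rho n\,(p^2-p^{|e\cup f|})+o(n)$.
\item[\textup{(P5)}] Let $\ell\le n$ be an odd prime, and let $\alpha\in\F_\ell^V$ be nonzero with at most $\delta n/\log\ell$ nonzero entries. Then $M\alpha$ is nonzero at some node of $S$. If all entries of $M\alpha$ are $0$ or $1$, then $\alpha$ is a standard basis vector.
\end{enumerate}
\end{lemma}

The last assertion is a modular counterpart of Odlyzko's theorem on spans of random sign vectors \citep{odlyzko}.

\begin{proof}
(P1) Hoeffding's inequality gives $\Pr(k_x\notin\cJ)\le n^{-2+o(1)}$, and shows that w.h.p.\ every pair has $(1+o(1))np^2$ common neighbours.
By \eqref{eq:WZ}, the entries of $H^2$ are then $(1+o(1))/\lambda$ on the diagonal and $(p+o(1))/\lambda$ off it.
By \eqref{eq:finner}, w.h.p.\ $(1/2+o(1))n$ nodes have $k_x\le\lambda$, and these are outside $S$.

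(P2) By \eqref{eq:mod}, $\Pr(t\mid k_x)\le1/t+O(n^{-1/2})$. For large $B$, the last bound of \eqref{eq:finner} and a union bound over $t$ give failure probability $e^{-\Omega(\sqrt n)}$.

(P3) A node $x\notin e$ is adjacent to both nodes of $e$ and has $k_x=k$ with probability $\Omega(n^{-1/2})$. By \eqref{eq:finner}, $\Pr(\nu_k(e)=0)\le e^{-\Omega(\sqrt n)}$. Take a union bound over $e$ and $k$.

(P4) Fix $e\ne f$ and put $Q=e\cup f$. For $x\notin Q$, let $t_x$ be the number of neighbours of $x$ in $Q$, and let
\[
\xi_x=\mathbf 1[e\subseteq N[x]]-\mathbf 1[f\subseteq N[x]],\qquad\text{so that}\qquad \E\,\xi_x^2=2(p^2-p^{|Q|}).
\]
Condition on $G-Q$ and on all $t_x$. This fixes $k_x$ for every $x\notin Q$.
The sets $N[x]\cap Q$ are now independent, and each is a uniform $t_x$-subset of $Q$. Since $|e|=|f|$, the $\xi_x$ are independent with mean zero.
So are the sums
\[
Y_k=\sum_{x\notin Q,\ k_x=k}\xi_x\qquad(k\in\cK).
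\]
By the bound proved for (P2), with probability $1-n^{-\omega(1)}$ the conditioning is such that each sum has at most $2B\sqrt n$ terms. Assume this.
Hoeffding's inequality then gives $|Y_k|\le n^{1/4}\log n$ for all $k$, with conditional probability $1-n^{-\omega(1)}$.
Apply it again to the $O(\sqrt n)$ independent variables $\min(Y_k^2,\sqrt n\log^2n)$. The truncation changes each conditional mean by at most $n^2\cdot n^{-\omega(1)}$, so with probability $1-n^{-\omega(1)}$,
\[
\sum_{k\in\cK}Y_k^2=\sum_{x\notin Q}g_x+O(n^{0.9}),\qquad\text{where } g_x=\mathbf 1[k_x\in\cK]\;\E[\xi_x^2\mid t_x].
\]
Without the conditioning, the $g_x$ are node variables, and
\[
\E g_x=\E\big[\xi_x^2\,\mathbf 1[k_x\in\cK]\big]=(1+o(1))\,\rho\,\E\,\xi_x^2 .
\]
By \eqref{eq:finner}, their sum is within $n^{0.9}$ of its mean with probability $1-n^{-\omega(1)}$.
Finally, the nodes of $Q$ make $\nu(e)-\nu(f)$ differ from $(Y_k)_{k\in\cK}$ by a vector of $\ell^1$-norm at most $4$. This changes the squared norm by $O(n^{1/4}\log n)$. A union bound over $e$ and $f$ gives (P4).

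(P5) Let $\delta\le1/2$. Fix $\ell$ and $\alpha$, with support $X$, and fix $u\notin X$. Since $\log\ell>1$, we have $|X|\le\delta n$.

Choose $x\in X$ and $z\notin X\cup\{u\}$. With probability $(1+o(1))\rho$, the number of neighbours of $u$ outside $\{x,z\}$ is $k-2$ for some $k\in\cK$.
Given these neighbours, consider the two outcomes in which $u$ is adjacent to exactly one of $x,z$. Each has probability $pq$ and puts $u$ in $S$, and their values of $(M\alpha)_u$ differ by $\alpha_x\ne0$. Hence
\[
\Pr\big(u\in S\text{ and }(M\alpha)_u\ne0\big)\ge\rho pq/2 .
\]
If $\alpha$ is not a standard basis vector, then also
\[
\Pr\big((M\alpha)_u\notin\{0,1\}\big)\ge\min(p,q)^2 .
\]
This is clear if $|X|=1$. Otherwise take two nodes of $X$, with coefficients $a$ and $b$, and expose all other pairs at $u$. The four outcomes give values $v$, $v+a$, $v+b$ and $v+a+b$. If all were in $\{0,1\}$, we would have $a=b$ and then $2a=0$, which is impossible for odd $\ell$.

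Both events depend only on the pairs containing $u$, and there are at least $n/2$ choices of $u$. By \eqref{eq:finner}, the vector $\alpha$ violates (P5) with probability at most $2e^{-cn}$, where $c>0$ depends only on $p$.
For each $\ell$ there are at most $(e/\delta)^{\delta n}$ supports, and at most $\ell^{\delta n/\log\ell}=e^{\delta n}$ vectors on each. For small $\delta$, the union bound over $\ell$ and $\alpha$ tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(a) By Lemma~\ref{lem:freq}, $\Phi$ determines the multiset of nonzero entries of $H^2$, and hence their sum $n$.
By Lemma~\ref{lem:transfer}, it is enough to consider two graphs $G,G'$ with the same multiset, both satisfying (P1)--(P5) and the conclusion of Lemma~\ref{lem:sym}(ii), and to show that they are isomorphic. Primed symbols refer to $G'$.

\emph{Step 1: reading one entry.}
The off-diagonal entries are recognised by their size, by (P1). Let $z=W_{uj}/k_u$ be one of them, let $e=\{u,j\}$, and let $k\in\cK$.
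Since $\ell_k$ divides no other member of $\cJ$,
\[
kW_{uj}=\nu_k(e)+\sum_{m\in\cJ\setminus\{k\}}\frac{k\,\nu_m(e)}{m}\equiv\nu_k(e)\pmod{\ell_k}
\]
in the ring of rationals with denominator prime to $\ell_k$.
By (P2) and (P3), $1\le\nu_k(e)\le2B\sqrt n<\ell_k$.
So $W_{uj}$ determines $\nu_k(e)$, and $\ell_k$ divides the denominator of $W_{uj}$ exactly once.
Consequently $\ell_k^2$ divides the denominator of $z$ if and only if $k_u=k$.
The number $z$ alone therefore tells whether $u\in S$. If so we \emph{retain} it, and it gives $k_u$, then $W_{uj}$, then $\nu(e)$.

\emph{Step 2: placing the entries.}
Let $\Gamma$ be the graph on $V$ whose edges are the pairs meeting $S$. It is connected, since $S\ne\emptyset$ by (P3).
The retained entries give the set of vectors $\nu(e)$ over the edges of $\Gamma$, and this set is the same for $\Gamma'$.
By (P4), different pairs have different vectors. Moreover the distance between two vectors tells whether the pairs meet, since $2\rho n(p^3-p^4)=\Omega(n)$.
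Matching equal vectors thus gives an isomorphism between the line graphs of $\Gamma$ and $\Gamma'$.
By Whitney's theorem \citep{whitney,jung}, every isomorphism between the line graphs of two connected graphs with more than four nodes is induced by an isomorphism of the graphs.
Relabel $G'$ accordingly. Then $\Gamma=\Gamma'$, and $\nu(e)=\nu'(e)$ for every edge $e$ of $\Gamma$.

At least two nodes are outside $S$, so $S$ is the set of nodes adjacent in $\Gamma$ to all others. Hence $S=S'$.
The retained entries with vector $\nu(\{u,j\})$ are the same numbers in both graphs. They yield $W_{uj}$ in one and $W'_{uj}$ in the other, so $W_{uj}=W'_{uj}$ for $u\in S$ and $j\ne u$.
If $j\notin S$ there is just one such entry, and it lies in row $u$, so $k_u=k'_u$.
Row $u$ of $W$ sums to $k_u$, so $W_{uu}=W'_{uu}$ as well. Thus $W$ and $W'$ agree on $S\times V$.

\emph{Step 3: the columns of $M$.}
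Let $m_x$ be column $x$ of $M$, and $\bar m_x$ its restriction to $S$. The $S\times V$ block of $W$ is $\sum_x\bar m_xm_x^\top/k_x$, and $k_x$ is the number of ones in $m_x$.
Cancelling the columns common to $M$ and $M'$, with multiplicity, leaves
\begin{equation}\label{eq:cancel}
\sum_{x\in X}\frac{\bar m_xm_x^\top}{k_x}=\sum_{y\in X'}\frac{\bar m'_y{m'_y}^{\!\top}}{k'_y},
\end{equation}
where $|X|=|X'|$ and $m_x\ne m'_y$ for all $x\in X$ and $y\in X'$.
Suppose that these sets are nonempty. Let $\Lambda\subseteq\cJ$ be the set of denominators in \eqref{eq:cancel}, and let $t$ be the largest odd prime power that divides a member of $\Lambda$ (with $t=1$ if there is none).

If $t\ge\sqrt{\log n}$, write $t=\ell^a$, multiply \eqref{eq:cancel} by $t$ and reduce modulo $\ell$. This is possible because $\ell^{a+1}$ divides no member of $\Lambda$.
Exactly the terms whose denominator is divisible by $t$ keep a nonzero coefficient.
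By (P2), each side keeps at most $B(n/t+\sqrt n)=o(n/\log\ell)$ terms.

If $t<\sqrt{\log n}$, the odd part of every member of $\Lambda$ is at most $t^t=n^{o(1)}$. All members are then divisible by a common power of two exceeding $n^{2/3}>|\cJ|$, so $\Lambda$ has a single member $k$.
Multiply \eqref{eq:cancel} by $k$ and reduce modulo $\ell=3$. By (P2), each side has at most $2B\sqrt n$ terms.

In both cases we obtain, for an odd prime $\ell\le n$, an identity over $\F_\ell$,
\[
\sum_{x\in X_0}\gamma_x\,\bar m_xm_x^\top=\sum_{y\in X'_0}\gamma'_y\,\bar m'_y{m'_y}^{\!\top},
\]
with nonzero coefficients. The sets $X_0\subseteq X$ and $X'_0\subseteq X'$ have size at most $\delta n/\log\ell$ and are not both empty. By symmetry, assume that there is some $y\in X'_0$.
By the first part of (P5), the $\bar m_x$ with $x\in X_0$ are linearly independent. So the row space of the left side is the span of the $m_x$ with $x\in X_0$, and likewise on the right.
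Hence $m'_y=M\alpha$ for a nonzero $\alpha$ supported on $X_0$.
By the second part of (P5), $m'_y=m_x$ for some $x\in X_0$, a contradiction.
So $M$ and $M'$ have the same multiset of columns.

\emph{Step 4: the order of the columns.}
There is now a permutation $\pi$ with $M'_{uv}=M_{u,\pi v}$ for all $u,v$. Both matrices are symmetric, so $M_{u,\pi v}=M_{\pi u,v}$. By Lemma~\ref{lem:sym}(ii), $\pi$ is the identity, and $M'=M$.

(b) Without curvature, $X^1_u$ is a function of the degree of $u$, so it is enough to treat two rounds of 1-WL.
When all $k_x$ lie in $\cJ$, a two-round colour is given by $|\cJ|$ neighbour counts, each less than $n$. There are then at most $n^{n|\cJ|}=e^{o(n^2)}$ multisets of colours, and at most that many identified isomorphism classes.
Each class has probability at most $n!\max(p,q)^{\binom n2}=e^{-\Omega(n^2)}$.
\end{proof}

\subsection{Long walks}

\begin{proof}[Proof of Theorem~\ref{thm:wl}]
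(a) Suppose that $u\in G$ and $u'\in G'$ have equal embeddings for every $L$. We may replace the graphs by the components of $u$ and $u'$.
By Lemma~\ref{lem:freq}, row $u$ of $H^w$ and row $u'$ of $H'^w$ have the same multiset of nonzero entries for each $w$.
For large $w$ all entries are positive, so the graphs have the same size.
There are finitely many bijections between their nodes, so one of them, $\pi$, satisfies
\begin{equation}\label{eq:odd}
(H^{2t+1})_{uj}=(H'^{\,2t+1})_{u',\pi j}\qquad\text{for all }j
\end{equation}
for infinitely many $t$.
Both transition matrices are similar to real symmetric matrices. So, for all $t\ge0$, the difference of the two sides is a fixed linear combination of functions $b^t$ with distinct $b>0$, the squares of the nonzero eigenvalues.
A nontrivial such combination is nonzero for large $t$, because its largest base dominates. Hence \eqref{eq:odd} holds for every $t\ge0$.

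At $t=0$ it says that $\pi$ maps $N[u]$ onto $N[u']$.
As $t\to\infty$ it gives $k_j/v=k'_{\pi j}/v'$, where $v=\sum_xk_x$ and $v'=\sum_xk'_x$.
The return probabilities $s^w_u(0)$ give $k_u=k'_{u'}$ at $w=1$, and $k_u/v=k'_{u'}/v'$ as $w\to\infty$. So $v=v'$, and $\pi$ preserves degrees.
Thus $u$ and $u'$ have the same degree and the same multiset of neighbours' degrees.

(b) \emph{Construction.}
The gadget $F$ has eight \emph{inner} nodes $b_1,\dots,b_8$ and twelve \emph{outer} nodes $a_1,\dots,a_8,z_1,\dots,z_4$. Its edges are
\[
a_ib_i\ \ (1\le i\le8),\qquad z_ib_{2i-1},\ z_ib_{2i}\ \ (1\le i\le4),\qquad z_1z_2,\ z_3z_4 .
\]
The gadget $F^*$ is obtained by replacing $a_1b_1$ and $z_3b_5$ with $a_1b_5$ and $z_3b_1$.
Both are forests. In both, each inner node has two outer neighbours and no inner one, each $a_i$ has one inner neighbour and no outer one, and each $z_i$ has two inner neighbours and one outer one.

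To \emph{attach} a gadget to a node is to join that node to its eight inner nodes.
Both $G$ and $G'$ have two adjacent hubs. In $G$, attach two copies of $F$ to one hub and two copies of $F^*$ to the other. In $G'$, attach one copy of each to each hub.
The graphs are connected and triangle-free, with $82$ nodes. They are planar, since a forest with one added node is planar and the edge between the hubs is a bridge.

\emph{Three rounds separate them.}
After two rounds, 1-WL recognises the nodes adjacent to two leaves, which are the nodes $b_5$ of the copies of $F^*$.
The hubs are the only nodes of degree $17$. They have zero and two such neighbours in $G$, and one each in $G'$.

\emph{RoleWalk does not.}
Match the hubs of $G$ with those of $G'$, and the gadgets of $G$ with gadgets of the same type in $G'$, node by node. This defines $u\mapsto u'$.
Fix $u$. Identify the two node sets so that $u=u'$, hubs correspond to hubs, and gadgets correspond, by the names of their nodes, to gadgets at the corresponding hub. (This identification depends on $u$.)
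The two graphs then have the same degrees, and differ only in the types of the gadgets that do not contain $u$.

Let $\mathcal V$ be the space of functions on the nodes that, in each gadget not containing $u$, are constant on the inner nodes and constant on the outer nodes.
Let $f\in\mathcal V$ take the values $\alpha$ and $\beta$ on the inner and outer nodes of such a gadget, and $\gamma$ at its hub.
The function $Hf$ averages $f$ over closed neighbourhoods. For either type of gadget it equals
\[
\frac{\alpha+2\beta+\gamma}4\ \text{ at each }b_i,\qquad
\frac{\alpha+\beta}2\ \text{ at each }a_i,\qquad
\frac{2\alpha+2\beta}4=\frac{\alpha+\beta}2\ \text{ at each }z_i .
\]
All nodes outside these gadgets have the same neighbourhoods in both graphs.
So $H$ and $H'$ preserve $\mathcal V$ and agree on it.
The indicator of $u$ lies in $\mathcal V$, hence $(H^w)_{ju}=(H'^w)_{ju}$ for all $j$ and $w$.
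Since $k_u(H^w)_{uj}=k_j(H^w)_{ju}$, the distributions of the two walks from $u$ agree, node by node, at every step.

The distance $d(u,j)$ is the least $w$ with $(H^w)_{uj}>0$, so distances from $u$ agree too.
As there are no triangles, $\kappa(x,y)=1/2$ on every edge inside a gadget and $\kappa(x,y)=1/9$ on every edge at a hub. So each $\kappa_j$ is the same in both graphs.
All coordinates of $X^L_u$ and $X^L_{u'}$ are therefore equal.
\end{proof}

\end{document}
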